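\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\df}{\operatorname{df}}
\newcommand{\aco}{\operatorname{aco}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\BB}{\mathbb B}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Feature Selection in Overspecified Finite Mixture of Regressions without Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The theory of finite mixtures of regressions fitted with too many components rests on identifiability, which a single binary feature can destroy. We show that this assumption can be dropped at the cost of a bounded number of features. Let $K_0$ be the true order and $K$ the fitted order. Once at most $K+K_0-2$ features are set aside, every moment of the regression coefficients is determined with an error proportional to the Hellinger distance between the two models. The constant depends neither on the number $p$ of features nor on the separation of the components, and the number $K+K_0-2$ is best possible. The features may be dependent and of mixed type, and the components may be Poisson, binomial, or linear with unknown error laws. For linear components we give an estimator that runs in polynomial time for fixed $K$. It recovers the support of every component, up to at most $2K_0-2$ features, when the nonzero coefficients exceed a multiple of $(\log(np)/n)^{1/(4K_0-2)}$. The exponent is optimal, and no method can avoid losing $K_0-1$ binary features. If any two components differ appreciably in features carrying $2K_0-1$ degrees of freedom, then no feature is lost and signals of order $(\log(np)/n)^{1/2}$ suffice. The number $2K_0-1$ is also sharp.
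\end{abstract}

\section{Introduction}

A finite mixture of regressions (FMR) describes a population made of a few unobserved groups, each with its own regression of a response $Y$ on features $X=(X_1,\ldots,X_p)^\top$. Feature selection in this model asks which features act in which group. Penalized likelihood answers this question when the number of groups, or order, $K_0$ is known \citep{KC07,SBG10}. Support recovery by moments has been studied for equal mixing proportions and Gaussian features \citep{MP22}.

Since $K_0$ is hard to determine, it is attractive to fit a larger order $K$. Convergence rates for such overspecified fits go back to \citet{Chen95}. Their minimax form is due to \citet{HK18} and \citet{WY20}, and regression versions to \citet{HYJ22} and \citet{DDN25}. Recently, \citet{KLNH26} proposed to select features directly from an overspecified fit, penalizing both small mixing proportions and nonzero coefficients. Their analysis takes $p$ fixed and assumes strong identifiability of second order. They leave weakly identifiable models and high dimensions open.

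All of these rates come from an inverse bound, which converts a distance between densities into a distance between mixing measures. No such bound can hold for a model that is not identifiable, and for FMRs this is an everyday situation. The standard sufficient condition of \citet{Hen00} asks that the design not be covered by $K$ hyperplanes. Two hyperplanes cover it as soon as one feature is binary, and with dummy variables identifiability can indeed fail \citep{Hen00,GL08}. For latent class models, identifiability is usually restored by assuming that the components differ in enough coordinates \citep{Kru77,AMR09}. The quantitative versions involve a separation or a condition number \citep{BCV14,GJMRS24}.

We make no such assumption and ask instead how far the damage can spread. It turns out to be confined to at most $K+K_0-2$ features, however large $p$ is. On all other features, an overspecified fit obeys the inverse bounds one expects of a strongly identifiable model. The proof rests on Lemma~\ref{lem:key}, which says that the square-free moments of a finite signed measure control all of its moments outside a small set of coordinates. When the square-free moments vanish exactly, this follows from a dimension count of a known kind; see \citet{CM19}, \citet{GS22} and the splitting theorem of \citet{LP23}. To our knowledge, the stable form is new. It keeps the optimal number of coordinates, loses only a constant factor, and involves no condition number.

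The paper makes three contributions. First, we prove an inverse bound for FMRs that requires no identifiability and is free of the dimension (Theorem~\ref{thm:inverse}). Second, we use it to select features in each component, in polynomial time, when $p$ may be almost exponential in $n$ and the order, the design and the error laws are all unknown (Theorems~\ref{thm:select} and~\ref{thm:screen}). Third, we show that the size of the exceptional set, the condition under which it disappears, and the exponent of the minimax signal strength cannot be improved (Theorem~\ref{thm:lower}).

Section~\ref{sec:model} sets out the model. Section~\ref{sec:method} shows what can go wrong and defines the estimator. Section~\ref{sec:theory} states the results, Section~\ref{sec:comp} gives the algorithm, and Section~\ref{sec:disc} concludes. Proofs are in the Appendix.

\medskip\noindent
{\bf Notation.} We write $[p]=\{1,\ldots,p\}$. For a multi-index $\gamma\in\{0,1,\ldots\}^p$, let $|\gamma|=\sum_j\gamma_j$, $\gamma!=\prod_j\gamma_j!$ and $\beta^\gamma=\prod_j\beta_j^{\gamma_j}$. The Hellinger distance is defined by $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The convex hull of $U\cup(-U)$ is denoted by $\aco U$. Constants $C$ depend only on the quantities $K,B,\pi_*,c_*$ introduced below and, for binomial responses, on the number of trials. Constants $C_\Delta$ may also depend on $\Delta$.

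\section{Sparse FMR with features of mixed type}
\label{sec:model}

Fix $K\ge2$, $B\ge1$ and $\pi_*>0$. The feature vector $X$ takes values in $[-1,1]^p$ and has an unknown law $P_X$. A mixing measure $G=\sum_k\pi_k\delta_{(\beta_k,\phi_k)}$ specifies the law of $Y$ given $X=x$. Component $k$ is chosen with probability $\pi_k$, and $Y$ is then drawn from one of the following families.

\begin{itemize}
\item[(F1)] $Y=x^\top\beta_k+\varepsilon$ with $\varepsilon\sim\phi_k$. Here $\phi_k$ is any law on $\mathbb R$ with $\int e^{|u|/B}\,d\phi_k(u)\le2$.
\item[(F2)] $Y$ is Poisson with log-mean $\phi_k+x^\top\beta_k$, or binomial with this logit and at least $2K-1$ trials. Here $|\phi_k|\le B$.
\end{itemize}

In (F1) the intercept is part of $\phi_k$, so Gaussian components with unknown intercepts and variances are included. Let $P_G$ be the joint law of $(X,Y)$. Let $\cG_k$ be the class of mixing measures with at most $k$ components, all satisfying $\|\beta_l\|_1\le B$ and $\pi_l\ge\pi_*$. The true measure $G_0\in\cG_K$ has an unknown number $K_0$ of components, with proportions $\pi_k^0$ and slopes $\beta_k^0$. A feature is \emph{active} if its slope is nonzero in some component. We write $\beta_{\min}$ for the smallest nonzero $|\beta^0_{kj}|$.

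Each feature has a known number of levels $L_j\in\{2,3,\ldots,\infty\}$. We put $d_j=\min(L_j-1,2K-1)$ and assume the following, for some $c_*\in(0,1]$.

\begin{itemize}
\item[(D)] For each $j$ there is a probability measure $Q_j$ on $[-1,1]$ with two properties. The conditional law of $X_j$ given all other features is almost surely at least $c_*Q_j$. Every monic polynomial $u$ of degree at most $d_j$ satisfies $\int u^2\,dQ_j\ge c_*$.
\end{itemize}

Condition (D) holds if each feature, given the others, either takes each of $L_j$ separated values with probability bounded below, or has a density bounded below on an interval ($L_j=\infty$). Dependence between the features is otherwise unrestricted. The \emph{degrees of freedom} of a set $E\subseteq[p]$ are
\[
\df(E)=\sum_{j\in E}(L_j-1)\ \ge\ |E|.
\]
Our target is the \emph{sparsity structure off $E$},
\[
\cS_E(G)=\{\supp(\beta_k)\setminus E:\ k \text{ a component of } G\}.
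\]
For $E=\emptyset$ this is the family of supports of the components.

\section{Estimation and feature selection without identifiability}
\label{sec:method}

\subsection{When overspecification changes the sparsity structure}
\label{sec:fail}

Let $x_1\in\{0,1\}$. Checking the two values of $x_1$ shows that
\[
\tfrac13N(x_1,1)+\tfrac23N(1+x_1,1)
=\tfrac13N(1,1)+\tfrac13N(2x_1,1)+\tfrac13N(1+x_1,1).
\]
The left side is the only Gaussian FMR of order two with this law, because its unequal proportions label the components. The feature is active in both of them. The right side has order three and contains a component in which the feature is inactive. The usual penalties do not steer us back. The wrong representation has equal proportions, and it has fewer nonzero slopes than we get by splitting a true component in two.

Many features can be affected at once. For $x\in\{0,1\}^m$, define the affine functions
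\begin{equation}
\label{eq:helmert}
f_0(x)=\sum_{j=1}^mx_j,\qquad f_i(x)=\sum_{j<i}x_j+(m-i+1)(1-x_i),\quad i\in[m].
\end{equation}
For every $x$, the values $f_0(x),\ldots,f_m(x)$ are a permutation of $0,\ldots,m$. Indeed, by induction on $m$, the functions other than $f_1$ take the values $x_1,\ldots,x_1+m-1$, and $f_1=m(1-x_1)$ supplies the missing one. An equal mixture of these $m+1$ regressions therefore has $m$ active features, although its response is independent of $X$.

\subsection{A moment method with a floor on the mixing proportions}

Let $m_\gamma(G)=\sum_k\pi_k\beta_k^\gamma$. Call $\gamma$ \emph{admissible} if $1\le|\gamma|\le2K-1$ and $\gamma_j\le L_j-1$ for all $j$, and put
\[
d(G,G')=\max_{\gamma\ \rm admissible}|m_\gamma(G)-m_\gamma(G')|.
\]
These are the moments that the design exposes directly. With binary features they are square-free, so even the variance of a slope is missing.

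Suppose $(X^{(i)},Y_i)$, $i\in[n]$, is a sample from $P_{G_0}$ under (F1). For admissible $\gamma$ with $|\gamma|=r$, the coefficient of $x^\gamma$ in the polynomial $\EE[Y^r\mid X=x]$ is $r!\,m_\gamma(G_0)/\gamma!$, whatever the error laws. This is the classical route to moments of random coefficients \citep{BH92}. As the design is unknown, we extract the coefficient with balancing weights, in the spirit of \citet{JM14}. Let $\kappa=(2/c_*^2)^{2K-1}$, and let $w\in[-\kappa,\kappa]^n$ be a function of the features alone that minimizes
\begin{equation}
\label{eq:balance}
\max_{|\nu|\le r}\Big|\frac1n\sum_{i=1}^nw_i\,(X^{(i)})^\nu-1\{\nu=\gamma\}\Big|.
\end{equation}
This is a linear program. Define
\[
\hat m_\gamma=\frac{\gamma!}{r!}\cdot\frac1n\sum_{i=1}^nw_iY_i^r,\qquad
\epsilon_n=\Big(\frac{\log(np)}{n}\Big)^{1/2},\qquad \tau_n=A_0\epsilon_n,
\]
where $A_0$ is a sufficiently large constant depending only on $K,B,\pi_*,c_*$.

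Let $\hat\cG$ be the set of probability measures $G$ on $[-B,B]^p$ with at most $K$ atoms, each of mass at least $\pi_*$, such that $|m_\gamma(G)-\hat m_\gamma|\le\tau_n$ for all admissible $\gamma$. The floor $\pi_*$ plays the part of the penalty on small proportions in \citet{KLNH26}. For $\hat G\in\hat\cG$ and $\lambda>0$, the selected model $\hat G^\lambda$ is obtained by setting to zero every slope of absolute value at most $\lambda$.

If we only wish to know which features are active somewhere, we use the screening rule
\[
\hat S=\{j:\ |\hat m_\gamma|>\tau_n\text{ for some admissible }\gamma\text{ with }|\gamma|\le2,\ \gamma_j\ge1\}.
\]

\section{Theoretical Study}
\label{sec:theory}

\subsection{Preliminaries}

Let $\|\beta\|_E=\max_{j\notin E}|\beta_j|$, with $\max\emptyset=0$. Let $H_E(G,G_0)$ be the Hausdorff distance, in this seminorm, between the sets of slope vectors of $G$ and $G_0$. Thus $H_E\le t$ means that, off $E$, the fitted slopes form clusters of radius $t$ around the true ones, and that no cluster is empty. Some of our rates use one of two conditions on $G_0$, for a given $\Delta\in(0,2B]$.

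\begin{itemize}
\item[(S1)] If $\df(E)\le2K-2$, then each $\|\beta_k^0-\beta_l^0\|_E$ is either zero or at least $\Delta$.
\item[(S2)] For all $k\ne l$, we have $\df\{j:|\beta^0_{kj}-\beta^0_{lj}|\ge\Delta\}\ge2K_0-1$.
\end{itemize}

Every fixed $G_0$ satisfies (S1) for some $\Delta$. Condition (S2) holds if each pair of components differs by $\Delta$ in one continuous feature, or in $2K_0-1$ binary features.

For the key lemma, we regard vectors in $\mathbb R^N$ as functions on $N$ labelled points and multiply them entrywise. Let $\BB=[-1,1]^N$. Given a list $v_1,\ldots,v_m\in\BB$ and a number $\epsilon\in(0,1]$, write $v^T=\prod_{j\in T}v_j$, with $v^\emptyset=\one$, and
\[
\cC_A=\aco\big(\{v^T:T\subseteq A\}\cup\epsilon\BB\big),\qquad A\subseteq[m].
\]
For $\sigma,u\in\mathbb R^N$, we write $\sigma(u)=\sum_k\sigma_ku_k$.

\begin{lemma}
\label{lem:key}
There is a constant $\Lambda\ge1$, depending only on $K$, with the following property. Let $2\le N\le2K$, and let $\sigma\in\mathbb R^N$ satisfy $\|\sigma\|_1=1$, $\sigma(\one)=0$ and $|\sigma(v^T)|\le\epsilon$ whenever $|T|\le N-1$. Then there is a set $A\subseteq[m]$ with $|A|\le N-2$ such that
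\[
v_j\,\cC_A\subseteq\Lambda\,\cC_A\qquad\text{for all }j\notin A.
\]
\end{lemma}

The inclusion can be iterated with the same $j$. This is how squares and higher powers come under control.

\subsection{Main Results}

Our first theorem compares any two mixing measures.

\begin{theorem}
\label{thm:inverse}
Assume (D) and either (F1) or (F2). Let $G\in\cG_{K_1}$ with $K_1\le K$, and put $N=K_0+K_1$ and $\epsilon=h(P_G,P_{G_0})$. There is a set $E\subseteq[p]$ with
\[
\df(E)\le K_0+K_1-2
\]
for which the following hold.
\begin{itemize}
\item[(i)] $|m_\gamma(G)-m_\gamma(G_0)|\le C^{|\gamma|}\epsilon$ for every multi-index $\gamma$, of any degree, such that $\gamma_j\le L_j-1$ for $j\in E$.
\item[(ii)] $H_E(G,G_0)\le C\epsilon^{1/(N-1)}$.
\item[(iii)] Under (S1), $H_E(G,G_0)\le C_\Delta\epsilon^{1/2}$.
\item[(iv)] Under (S2), if $K_1\le K_0$, then $H_\emptyset(G,G_0)\le C_\Delta\epsilon$.
\end{itemize}
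The same conclusions hold with $\epsilon=d(G,G_0)$. In that case only the slopes and proportions matter, and it suffices that the slopes lie in $[-B,B]^p$.
\end{theorem}

A feature with at least $K_0+K_1$ levels never belongs to $E$. In particular, $E$ is empty when all features are continuous. The theorem then applies in full to Gaussian components with unknown intercepts and variances, which are not strongly identifiable. For one continuous feature, the corresponding rate for the slopes in this Gaussian model appears in \citet{HYJ22}.

Next we turn to feature selection in high dimensions.

\begin{theorem}
\label{thm:select}
Assume (D), (F1), $n\ge3$ and $\log(np)\le n/(\log n)^{4K}$. With probability at least $1-3/n$, the algorithm of Section~\ref{sec:comp} returns, in time $(np)^{O(K^2)}$, an element of $\hat\cG$ with at most $K_0$ atoms. On the same event, for every $\hat G\in\hat\cG$ with at most $K_1\le K$ atoms there is a set $E$ with $\df(E)\le K_0+K_1-2$ such that
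\[
\cS_E(\hat G^\lambda)=\cS_E(G_0),
\]
provided that $\beta_{\min}>2\lambda$ and one of the following holds:
\begin{itemize}
\item[(i)] $\lambda\ge C\epsilon_n^{1/(K_0+K_1-1)}$;
\item[(ii)] (S1) holds and $\lambda\ge C_\Delta\epsilon_n^{1/2}$;
\item[(iii)] (S2) holds, $K_1\le K_0$ and $\lambda\ge C_\Delta\epsilon_n$. In this case we may take $E=\emptyset$.
\end{itemize}
\end{theorem}

For the output of the algorithm we can take $K_1=K_0$. The upper bound $K$ then affects neither the exponents nor the number of lost features. If only the set of active features is wanted, the loss can be halved and no separation is needed for the rate $\epsilon_n^{1/2}$.

\begin{theorem}
\label{thm:screen}
On the event of Theorem~\ref{thm:select}, the set $\hat S$ contains only active features. It contains every $j$ with $\sum_k\pi_k^0(\beta_{kj}^0)^2>2K_0B\tau_n$, with at most $K_0-1$ exceptions, all of which have $L_j=2$.
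\end{theorem}

The last theorem shows what cannot be improved. A \emph{selector} is any rule that maps the data to a family of subsets of $[p]$. It is \emph{correct off $E$} if deleting $E$ from each subset gives $\cS_E(G_0)$.

\begin{theorem}
\label{thm:lower}
Consider (F1) with $B\ge5$ and $\pi_*\le4^{-K}$.
\begin{itemize}
\item[(i)] Let the features take values in $\{0,1\}$, and let $K_0,K_1\le K$ and $p\ge K_0+K_1-2$. There are two mixing measures, of orders $K_0$ and $K_1$, that have the same law and have disjoint sets of $K_0-1$ and $K_1-1$ active features. If $K_1=K_0$, the errors can be Gaussian with unit variance. Under one of these two measures, any estimate of the active set then makes at least $K_0-1$ errors with probability at least $1/2$, for any $n$.
\item[(ii)] Let $\df(A)=2K_0-2>0$, and let each feature $j\in A$ take values in $\{0,t,\ldots,(L_j-1)t\}$ for a common $t>0$. There are two mixing measures of order $K_0$ with the same law, in each of which any two components differ in every feature of $A$. Their sparsity structures off $E$ differ unless $E\supseteq A$.
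\item[(iii)] Let $K_0\ge2$, let $q\ge0$ be an integer, and let $p\ge8q+4$ and $\log p\le n$. There is $c>0$, depending only on $K_0$ and $q$, such that the following holds for every design. If
\[
0<\delta\le c\max\big\{n^{-1/(4K_0-2)},\ (\log p/n)^{1/4}\big\},
\]
then for every selector there is a measure in $\cG_{K_0}$, with standard Gaussian errors and $\beta_{\min}\ge\delta$, under which the selector is, with probability at least $1/4$, correct off no set of at most $q$ features. The second term in the maximum also applies to estimating the active set with at most $q$ errors.
\end{itemize}
\end{theorem}

\begin{remark}
By part (i), the number $K_0+K_1-2$ in Theorem~\ref{thm:inverse} is exact for all $K_0$ and $K_1$. Each superfluous component can thus cost one more feature. Part (ii) shows that $2K_0-1$ cannot be lowered in (S2). By part (iii), the exponent in Theorem~\ref{thm:select}(i) with $K_1=K_0$ is optimal, even if any fixed number of errors is tolerated. For $K_0\ge2$ and $p\ge n$, Theorem~\ref{thm:screen} is optimal both in its number of exceptions and in its signal strength $(\log p/n)^{1/4}$. The rate in Theorem~\ref{thm:select}(iii) is the one required by a single linear regression \citep{Wai09}.
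\end{remark}

\begin{remark}
Theorem~\ref{thm:inverse} applies to any estimator with a Hellinger guarantee. Fix $p$ and $G_0$, and take Poisson or binomial components, or Gaussian components with intercepts and positive variances in a compact set. The maximum likelihood estimator over $\cG_K$ has Hellinger error $O_P((\log n/n)^{1/2})$ by the usual bracketing argument \citep[Theorem 7.4]{vdG00}. By Theorem~\ref{thm:inverse}(iii), its slopes cluster around the true ones at rate $(\log n/n)^{1/4}$ off at most $K+K_0-2$ features. Thresholding at a level that tends to zero more slowly recovers the sparsity structure there. These are the clustering and selection properties sought by \citet{KLNH26}, obtained without identifiability.
\end{remark}

\begin{remark}
The set $E$ must be allowed to depend on the fit. For every feature $j$ with values in $\{0,1\}$, the mixture $\frac12N(x_j,1)+\frac12N(1-x_j,1)$ has the same law as $\frac12N(0,1)+\frac12N(1,1)$. Nor can the loss be avoided by restricting attention to identifiable models. If the proportions in \eqref{eq:helmert} are perturbed so as to be distinct, the Gaussian model becomes identifiable at its own order, while its law changes as little as we please.
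\end{remark}

\section{Numerical implementation}
\label{sec:comp}

Finding an element of $\hat\cG$ is a nonconvex problem with about $Kp$ unknowns. Lemma~\ref{lem:key} decouples it, because once a few features are fixed the others can be fitted one at a time. Dividing $Y$ by $B$, we may take $B=1$.

Let $\Gamma$ be an $\epsilon_n$-net of $[-1,1]$ of size $O(1/\epsilon_n)$. A candidate with $k$ atoms consists of proportions $\pi\in\mathbb R^k$ and one column of slopes $v_j\in\Gamma^k$ for each feature. We form a list in which the column of feature $j$ appears $d_j$ times. For a set $T$ of list entries, $\gamma(T)$ is the multi-index that counts the entries of each feature. The sets $\cC_A$ are formed with $\epsilon=\epsilon_n$, and $A_1\ge1$ is a constant fixed in the proof.

For $k=1,\ldots,K$ in turn, we run through the following steps.
\begin{enumerate}
\item Enumerate $\pi$ over an $\epsilon_n$-net of the probability vectors with entries at least $\pi_*$. Enumerate all sets $A$ of at most $k-1$ list entries, and all choices of columns for the features occurring in $A$.
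\item For every other feature $j$, with unit multi-index $e_j$, search $\Gamma^k$ for a column $v_j$ such that
\begin{equation}
\label{eq:column}
v_j\cC_A\subseteq\Lambda\cC_A,\qquad
|\pi(v_jv^T)-\hat m_{\gamma(T)+e_j}|\le A_1\epsilon_n\quad\text{for all }T\subseteq A.
\end{equation}
If there is none for some $j$, discard this choice.
\item If the resulting measure belongs to $\hat\cG$, return it and stop.
\end{enumerate}

The inclusion in \eqref{eq:column} is checked by linear programs whose size depends only on $K$. For fixed $K$, the total time, including \eqref{eq:balance}, is $(np)^{O(K^2)}$.

\section{Summary and Discussion}
\label{sec:disc}

In an overspecified FMR, a failure of identifiability affects at most $K+K_0-2$ features, and only features with few levels. The remaining slopes can be estimated, and their zeros located, at the rates familiar from identifiable mixtures. The second form of Theorem~\ref{thm:inverse} is not specific to regression. In a mixture of products of Bernoulli laws, the square-free moments of the success probabilities are expectations of products of the observed bits. The theorem therefore holds there as well, and gives a stable Kruskal-type result with no separation assumption.

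Several gaps remain. In Theorem~\ref{thm:select}(i), the upper and lower bounds differ by a power of $\log(np)$. For the full sparsity structure with binary features, the minimax number of lost features lies between $K_0-1$ and $2K_0-2$, and we do not know its exact value. Our constant $\Lambda$ grows very rapidly with $K$, so the algorithm is of theoretical interest only, and we report no numerical experiments. We select by thresholding and have not analysed nonconvex penalties. Finally, Condition (D) excludes the mutually exclusive dummies that encode an unordered factor with more than two levels.

\appendix

\section{Proof of the Main Results}

\subsection{Proof of Lemma~\ref{lem:key}}

Let
\[
\cC=\aco\big(\{v^T:|T|\le N-1\}\cup\epsilon\BB\big).
\]
Then $\cC\subseteq\BB$, and $|\sigma(u)|\le\epsilon$ for $u\in\cC$. Starting from $w_0=1$, define for $a=0,\ldots,N$
\[
M_a=Nw_a,\qquad \eta_a=\tfrac14(2M_a)^{-N},\qquad w_{a+1}=Nw_a/\eta_a .
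\]
These numbers depend only on $N$, and $w_a$ is increasing.

\medskip\noindent
{\bf Step 1: A greedy choice.}
Put $u_0=\one$, $u_1=\epsilon\operatorname{sign}(\sigma)$ and $A_1=\emptyset$. For $a=2,\ldots,N$ in turn, look for $j\notin A_{a-1}$ and $T\subseteq A_{a-1}$ such that
\begin{equation}
\label{eq:greedy}
v_jv^T\notin M_a\,\cC_{A_{a-1}}+\eta_a\,\cC .
\end{equation}
If they exist, put $u_a=v_jv^T$ and $A_a=A_{a-1}\cup\{j\}$. Otherwise stop. Note that $|A_a|=a-1$, and that $u_0,\ldots,u_a\in\cC_{A_a}\subseteq\cC$ for $a\ge1$.

\medskip\noindent
{\bf Step 2: The procedure stops at some $a\le N$.}
If it does not, we obtain $N+1$ vectors $u_0,\ldots,u_N$ in $\mathbb R^N$, and hence a nontrivial relation $\sum_bc_bu_b=0$. Choose $a$ to maximize $|c_a|w_a$. Then $|c_b/c_a|\le w_a/w_b$ for all $b$, so
\[
\sum_{b<a}|c_b/c_a|\le Nw_a=M_a,\qquad
\sum_{b>a}|c_b/c_a|\le Nw_a/w_{a+1}=\eta_a .
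\]
Consequently,
\[
u_a\in M_a\aco\{u_0,\ldots,u_{a-1}\}+\eta_a\,\cC,
\]
where the first term is absent if $a=0$. For $a=0$, this is impossible because $\|\one\|_\infty=1>\eta_0$. For $a=1$, applying $\sigma$ and using $\sigma(\one)=0$ gives $\epsilon=\sigma(u_1)\le\eta_1\epsilon$, which is also impossible. For $a\ge2$, it contradicts \eqref{eq:greedy}.

\medskip\noindent
{\bf Step 3: Absorbing the remainder.}
Suppose the procedure stops at $a$. Write $A=A_{a-1}$, $M=M_a$ and $\eta=\eta_a$, so that $|A|\le N-2$. Since \eqref{eq:greedy} has no solution and $v_j\,\epsilon\BB\subseteq\epsilon\BB$, we have
\begin{equation}
\label{eq:almost}
v_j\cC_A\subseteq M\cC_A+\eta\,\cC\qquad\text{for all }j\notin A.
\end{equation}
We cannot iterate this directly, since multiplying $\cC$ by $v_j$ creates squares. We pass to a larger set that is stable under multiplication, and then argue as in Nakayama's lemma.

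Let $\rho=1/(2M)$. Let $\cD$ be the closed convex hull of the union of the sets $\rho^{|\gamma|}v^\gamma\cC_A$, where $\gamma$ ranges over all multi-indices that vanish on $A$. The set $\cD$ is symmetric and contained in $\BB$, and
\[
\rho v_j\cD\subseteq\cD\quad(j\notin A),\qquad \cC\subseteq\rho^{-(N-1)}\cD .
\]
The second inclusion follows by writing $v^T=v^{T\setminus A}v^{T\cap A}$. By \eqref{eq:almost} and the choice of $\eta$,
\[
\rho v_j\cC_A\subseteq\tfrac12\cC_A+\tfrac14\cD\qquad(j\notin A).
\]
Induction on $|\gamma|$ now gives
\[
\rho^{|\gamma|}v^\gamma\cC_A\subseteq2^{-|\gamma|}\cC_A+\tfrac12\big(1-2^{-|\gamma|}\big)\cD\subseteq\cC_A+\tfrac12\cD .
\]
The last set is compact and convex, so $\cD\subseteq\cC_A+\frac12\cD$. Comparing support functions, we get $\cD\subseteq2\cC_A$. Hence $v_j\cC_A\subseteq\rho^{-1}\cD\subseteq4M\cC_A$ for $j\notin A$. It remains to take for $\Lambda$ the largest value of $4M_N$ over $2\le N\le2K$. \hfill$\blacksquare$

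\subsection{Proof of Theorem~\ref{thm:inverse}}

By Lemma~\ref{lem:hell} below, $d(G,G_0)\le Ch(P_G,P_{G_0})$. It therefore suffices to treat $\epsilon=d(G,G_0)$.

\medskip\noindent
{\bf Part (i).} Label the $N$ components of $G_0$ and $G$, splitting components of $G$ if it has fewer than $K_1$. Let $\sigma=\frac12(\pi^0,-\pi)$ be the vector of their signed proportions. Form a list in which the column $(\beta_{kj}/B)_{k\in[N]}$ of feature $j$ appears $d_j$ times. A nonempty product of at most $N-1$ distinct list entries is an admissible monomial in $\beta/B$. So, if $\epsilon>0$, Lemma~\ref{lem:key} applies with $\min(\epsilon,1)$ in place of $\epsilon$ and yields a set $A$ of at most $N-2$ entries.

Let $E$ be the set of features all of whose entries lie in $A$. For $j\in E$ we have $d_j\le N-2<2K-1$, so $d_j=L_j-1$. Thus $\df(E)\le|A|\le N-2$.

Let $\gamma$ be as in (i). Each feature outside $E$ has an entry outside $A$. Hence $(\beta/B)^\gamma$ is the product of some $v^T$, with $T\subseteq A$, and at most $|\gamma|$ entries outside $A$, possibly repeated. It therefore lies in $\Lambda^{|\gamma|}\cC_A$. Since $|\sigma|\le\epsilon$ on $\cC_A$, we obtain
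\[
|m_\gamma(G)-m_\gamma(G_0)|\le2(B\Lambda)^{|\gamma|}\epsilon .
\]
This proves (i) for $\epsilon>0$, the case $\gamma=0$ being trivial. If $\epsilon=0$, apply the argument along a sequence of positive numbers tending to zero, and pass to a subsequence on which $E$ is constant.

For a polynomial $R$ in $\beta$, let $\|R\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. If $R$ has degree at most $2K$, and degree at most one in each variable of $E$, then (i) gives
\begin{equation}
\label{eq:poly}
\Big|\int R\,d(G-G_0)\Big|\le C\|R\|\,\epsilon .
\end{equation}
The remaining parts apply \eqref{eq:poly} to interpolating polynomials, a device familiar from \citet{WY20}. For slope vectors $a,b$ with $\|a-b\|_E>0$, choose $j\notin E$ attaining $\|a-b\|_E$ and put
\[
\ell_{a,b}(\beta)=\frac{\beta_j-b_j}{a_j-b_j}.
\]
Then $\ell_{a,b}(a)=1$, $\ell_{a,b}(b)=0$ and $\|\ell_{a,b}\|\le2B/\|a-b\|_E$. Moreover, $\ell_{a,b}(\beta)>0$ whenever $\|\beta-a\|_E<\|a-b\|_E$.

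\medskip\noindent
{\bf Part (ii).} Let $a$ be a slope vector of one measure, at distance $t>0$ from the slope vectors of the other. Let $R$ be the product of $\ell_{a,b}$ over all slope vectors $b$ of either measure with $\|a-b\|_E\ge t$. There are at most $N-1$ factors and $t\le2B$, so $\|R\|\le(2B/t)^{N-1}$. The polynomial $R$ vanishes at all these $b$. It is positive at the remaining slope vectors, all of which belong to the same measure as $a$. Since $R(a)=1$, inequality \eqref{eq:poly} gives $\pi_*\le C(2B/t)^{N-1}\epsilon$.

\medskip\noindent
{\bf Part (iii).} Let $a$ be a slope vector of $G$ at distance $t>0$ from those of $G_0$. Let $R=\prod_b\ell_{a,b}^2$, where $b$ runs over representatives of the true slope vectors that are distinct off $E$. By (S1), all of them except the nearest are at distance at least $\Delta/2$ from $a$. Hence
\[
\|R\|\le(2B/t)^2(4B/\Delta)^{2K_0-2}.
\]
Now $R\ge0$, $R(a)=1$, and $R$ vanishes at all true slope vectors. So \eqref{eq:poly} gives $t\le t_0:=C_\Delta\epsilon^{1/2}$.

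Conversely, suppose that $t_0$ and the bound in (ii) are both less than $\Delta/2$. Each true $b$ is within $\Delta/2$ of some fitted $a$, which in turn is within $t_0$ of some true $b'$. Then $\|b-b'\|_E<\Delta$, so $\|b-b'\|_E=0$ and $\|a-b\|_E\le t_0$. If the supposition fails, then $\epsilon$ is bounded below in terms of $\Delta$, and the claim follows from $H_E\le2B$.

\medskip\noindent
{\bf Part (iv).} As before, we may assume that the bound in (ii) is at most $\Delta/4$. Since $\df(E)\le2K_0-2$, Condition (S2) gives, for all $k\ne l$, a feature $j(k,l)\notin E$ in which $\beta_k^0$ and $\beta_l^0$ differ by at least $\Delta$. Each $\beta_k^0$ has a fitted slope vector $a_k$ with $\|a_k-\beta_k^0\|_E\le\Delta/4$. These vectors are distinct, so they are all the slope vectors of $G$. For $k\in[K_0]$ and any $i\in[p]$, let
\[
R(\beta)=(\beta_i-\beta^0_{ki})\prod_{l\ne k}\big(\beta_{j(k,l)}-\beta^0_{l,j(k,l)}\big)\big(\beta_{j(k,l)}-a_{l,j(k,l)}\big).
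\]
This polynomial is eligible in \eqref{eq:poly} even if $i\in E$, and $\|R\|\le C$. It vanishes at every slope vector of either measure except possibly $a_k$, and
\[
|R(a_k)|\ge|a_{ki}-\beta_{ki}^0|\,(\Delta/2)^{2K_0-2}.
\]
Therefore $|a_{ki}-\beta^0_{ki}|\le C_\Delta\epsilon$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:select}}

We work on the event of Lemma~\ref{lem:conc} below, on which $|\hat m_\gamma-m_\gamma(G_0)|\le C\epsilon_n\le\tau_n$ for all admissible $\gamma$.

\medskip\noindent
{\bf Step 1: Selection.} Every $\hat G\in\hat\cG$ satisfies $d(\hat G,G_0)\le2\tau_n$. In each of the three cases, Theorem~\ref{thm:inverse} gives $H_E(\hat G,G_0)\le\lambda$, with $E=\emptyset$ in case (iii). Suppose $\|a-b\|_E\le\lambda$ for a fitted $a$ and a true $b$, and let $j\notin E$. If $b_j=0$, then $|a_j|\le\lambda$. If $b_j\ne0$, then $|a_j|>\lambda$, because $\beta_{\min}>2\lambda$. So thresholding $a$ gives the support of $b$ off $E$. Every slope vector of either measure occurs in such a pair, and hence $\cS_E(\hat G^\lambda)=\cS_E(G_0)$.

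\medskip\noindent
{\bf Step 2: The algorithm stops by $k=K_0$.} Take $B=1$, as in Section~\ref{sec:comp}. Round the proportions and slopes of $G_0$ to the nets, obtaining $\tilde G$ with proportions $\tilde\pi$ and columns $\tilde v_j\in\Gamma^{K_0}$. Choose the constant $A_1$ so that $|m_\gamma(\tilde G)-\hat m_\gamma|\le A_1\epsilon_n$ for all admissible $\gamma$.

Repeat one atom of $\tilde G$, and let $\sigma$ put masses $\frac12$ and $-\frac12$ on its two copies and zero elsewhere. Then $\sigma(\tilde v^T)=0$ for all $T$. Apply Lemma~\ref{lem:key} with $N=K_0+1$, and delete the repeated coordinate. We obtain a set $A$ of at most $K_0-1$ list entries such that every entry outside $A$ multiplies $\cC_A$ into $\Lambda\cC_A$.

Unless it has already stopped, the algorithm eventually tries $\tilde\pi$, this $A$, and the columns $\tilde v_j$ for the features occurring in $A$. For each other feature, $\tilde v_j$ satisfies \eqref{eq:column}, so the search finds some $v_j$. Checking on the generators of $\cC_A$, we see that
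\[
|\tilde\pi((v_j-\tilde v_j)u)|\le2A_1\epsilon_n\qquad\text{for all }u\in\cC_A\text{ and all }j.
\]
An admissible monomial is the product of some $v^T$, with $T\subseteq A$, and at most $2K-1$ entries outside $A$. Replace these entries one at a time by their counterparts in $\tilde G$. Each replacement changes the moment by $\tilde\pi((v_j-\tilde v_j)u)$ for some $u\in\Lambda^{2K-2}\cC_A$. The candidate therefore matches every $\hat m_\gamma$ to within $(1+4K\Lambda^{2K-2})A_1\epsilon_n$. It belongs to $\hat\cG$ if $A_0$ is large enough. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:screen}}

If $j$ is inactive, then $m_\gamma(G_0)=0$ whenever $\gamma_j\ge1$, so $j\notin\hat S$. Now put $b_j^2=m_{2e_j}(G_0)\le B^2$, and let $J$ be the set of $j\notin\hat S$ with $b_j^2>2K_0B\tau_n$. Every admissible moment of degree at most two that involves a feature of $J$ is at most $2\tau_n$ in absolute value. In particular, $2e_j$ is not admissible for $j\in J$, so $L_j=2$.

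Suppose $J$ contains $K_0$ features. The corresponding functions $\beta\mapsto\beta_j/b_j$, together with the constant $1$, are $K_0+1$ unit vectors in $L^2(G_0)$. Their pairwise inner products are less than $1/K_0$ in absolute value. Their Gram matrix is thus strictly diagonally dominant, and hence nonsingular. This is impossible, since $L^2(G_0)$ has dimension at most $K_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

{\bf Part (i).} For $m\ge0$, choose $i$ uniformly from $\{0,\ldots,m\}$ and put
\[
Y=\frac{f_i(x)+U}{m+1}+Z,
\]
where $f_i$ is given by \eqref{eq:helmert}, $U$ is uniform on $[0,1]$ and $Z$ is standard Gaussian, all independent. This model belongs to $\cG_{m+1}$ and has $m$ active features. For every $x$ and $m$, the response has the law of $U+Z$. Use this construction on disjoint sets of features with $m=K_0-1$ and $m=K_1-1$. If $K_1=K_0$, the two laws still agree when $U$ is omitted.

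In that case the two active sets differ in $2K_0-2$ features. So every estimate makes at least $K_0-1$ errors with respect to one of them. As the two sampling laws coincide, the last claim follows.

\medskip\noindent
{\bf Part (ii).} Let $M=2K_0-1$ and $s(x)=\sum_{j\in A}x_j/t\in\{0,\ldots,M-1\}$. Draw a subset $I$ of $\{0,\ldots,M-1\}$ uniformly among those of even size, and put
\[
Y=\theta\sum_{i\in I}(i-s(x))+Z .
\]
Conditioning on $b=|I|$ shows that this is an FMR with $K_0$ components, indexed by the even $b\le M$. Its proportions are $2^{1-M}\binom Mb$, and its slopes equal $-\theta b/t$ on $A$ and zero elsewhere. It lies in $\cG_{K_0}$ for small $\theta>0$. Subsets of odd size give a second such model.

Adding or removing the element $s(x)$ is a bijection between even and odd subsets that leaves $Y$ unchanged. So the two laws agree. The first model has a component with empty support, whereas every component of the second has support $A$.

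\medskip\noindent
{\bf Part (iii).} The two constructions are those behind the lower bounds of \citet{HK18} and \citet{DWYZ23}, adapted to supports. Let $\varphi$ be the standard Gaussian density and $M=2K_0-1$. For a set $A$ of $2q+1$ features, let $\one_A$ be its indicator vector and put $t=\delta\sum_{j\in A}x_j$. We take $c$ so small that $M(2q+1)\delta\le1$.

For the first term, give the slope vector $b\delta\one_A$ the proportion $2^{1-M}\binom Mb$. Let $b\le M$ be even in one model and odd in the other. No output is correct for both models off sets of at most $q$ features, because only the first has a component that vanishes on the remaining part of $A$. The two conditional densities differ by
\[
2^{1-M}\sum_{b=0}^M(-1)^b\binom Mb\varphi(y-bt)
=2^{1-M}t^M\int_{[0,1]^M}\varphi^{(M)}\Big(y-t\sum_iu_i\Big)du .
\]
The density of the even model is at least $2^{1-M}\varphi(y)$. The chi-square divergence is therefore at most $C'\delta^{2M}$, with $C'$ depending only on $K_0$ and $q$. If $\delta\le cn^{-1/(2M)}$, the laws of the two samples are within $1/2$ in total variation. So the selector fails with probability at least $1/4$ under one of them.

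For the second term, take $J=\lfloor p/(2q+1)\rfloor\ge4$ disjoint sets $A$. For each, use the two slope vectors $\pm\delta\one_A$ with equal proportions. No estimate of the active set is within $q$ errors of two of these sets. Given $x$, the chi-square divergence from $\varphi$ is $\cosh(t^2)-1\le t^4$. By Fano's inequality, the probability of failure under one of the models is at least
\[
1-\frac{n(2q+1)^4\delta^4+\log2}{\log J}.
\]
This is at least $1/4$ if $\delta\le c(\log p/n)^{1/4}$. \hfill$\blacksquare$

\section{Auxiliary Results}

\begin{lemma}
\label{lem:dual}
Under (D), for each admissible $\gamma$ there is a function $\psi_\gamma$ with $|\psi_\gamma|\le\kappa$ such that $\EE[\psi_\gamma(X)X^\nu]=1\{\nu=\gamma\}$ for all $|\nu|\le|\gamma|$.
\end{lemma}

\noindent{\bf Proof.}
Let $T=\supp\gamma$. For $j\in T$, let $u_j$ be the monic orthogonal polynomial of degree $\gamma_j$ for $Q_j$, and put $g_j=u_j/\int u_j^2\,dQ_j$. Then $\int g_j(z)z^i\,dQ_j(z)=1\{i=\gamma_j\}$ for $i\le\gamma_j$. The zeros of $u_j$ lie in $[-1,1]$, so $|g_j|\le2^{\gamma_j}/c_*$ there.

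The conditional law of $X_j$ given any subset of the other features is an average of full conditional laws, and so is at least $c_*Q_j$. By the chain rule, the product $\tilde P$ of $\bigotimes_{j\in T}Q_j$ and the law of $(X_j)_{j\notin T}$ satisfies $\tilde P\le c_*^{-|T|}P_X$. Put
\[
\psi_\gamma(x)=\frac{d\tilde P}{dP_X}(x)\prod_{j\in T}g_j(x_j).
\]
Then $|\psi_\gamma|\le\kappa$, and $\EE[\psi_\gamma(X)X^\nu]$ factorizes as an integral under $\tilde P$. It equals one for $\nu=\gamma$. If $\nu\ne\gamma$ and $|\nu|\le|\gamma|$, then $\nu_j<\gamma_j$ for some $j\in T$, and the corresponding factor is zero. \hfill$\blacksquare$

\begin{lemma}
\label{lem:hell}
Under (D) and either (F1) or (F2), we have $d(G,G')\le Ch(P_G,P_{G'})$ for all $G,G'\in\cG_K$.
\end{lemma}

\noindent{\bf Proof.}
Let $\gamma$ be admissible and $r=|\gamma|$. Under (F1), Lemma~\ref{lem:dual} shows that $g(x,y)=\psi_\gamma(x)y^r$ has mean $r!\,m_\gamma(G)/\gamma!$ under $P_G$. Its second moment is at most $C$. The claim follows from the Cauchy--Schwarz inequality in the form
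\[
\Big|\int g\,d(P_G-P_{G'})\Big|\le h(P_G,P_{G'})\Big\{2\int g^2\,d(P_G+P_{G'})\Big\}^{1/2}.
\]

Under (F2), the mass function of a component is $a(y)e^{y\eta-b(\eta)}$, where $\eta=\phi+x^\top\beta\in[-2B,2B]$, the function $b$ is smooth, and $a(y)>0$ for $y=0,\ldots,2K-1$. Fix $x$, and let $\sigma_x$ be the difference between the laws of $\eta$ under $G$ and $G'$. It has at most $2K$ atoms. Interpolate the function $z\mapsto(\log z)^re^{b(\log z)}$ at the corresponding points $z=e^\eta$ by a polynomial $\sum_{y<2K}c_yz^y$ of least degree. Divided differences are bounded by derivatives, so Newton's formula gives $|c_y|\le C$. Writing $q_G$ for the conditional mass function, we have
\[
\int\eta^r\,d\sigma_x=\sum_{y<2K}\frac{c_y}{a(y)}\big\{q_G(y\mid x)-q_{G'}(y\mid x)\big\}.
\]
The left side is a polynomial in $x$ of degree at most $r$, in which $x^\gamma$ has coefficient $r!\{m_\gamma(G)-m_\gamma(G')\}/\gamma!$. Multiply by $\psi_\gamma(x)$ and integrate over $P_X$. This bounds the coefficient by $C$ times the total variation distance between $P_G$ and $P_{G'}$, which is at most $h(P_G,P_{G'})$. \hfill$\blacksquare$

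\begin{lemma}
\label{lem:conc}
Under the assumptions of Theorem~\ref{thm:select}, with probability at least $1-3/n$ we have $|\hat m_\gamma-m_\gamma(G_0)|\le C\epsilon_n$ for all admissible $\gamma$.
\end{lemma}

\noindent{\bf Proof.}
There are at most $(p+1)^{4K}$ pairs $(\gamma,\nu)$. By Lemma~\ref{lem:dual} and Hoeffding's inequality, with probability at least $1-1/n$ the weights $w_i=\psi_\gamma(X^{(i)})$ make \eqref{eq:balance} at most $C\epsilon_n$ for every $\gamma$. The minimizing weights do at least as well.

Let $r=|\gamma|$ and expand
\[
\EE[Y^r\mid X=x]=\sum_k\pi_k^0\int(x^\top\beta_k^0+u)^r\,d\phi_k^0(u)=\sum_{|\nu|\le r}\theta_\nu x^\nu .
\]
Here $\theta_\gamma=r!\,m_\gamma(G_0)/\gamma!$, and $\sum_\nu|\theta_\nu|\le C$ because $\|\beta_k^0\|_1\le B$. So the conditional mean of $\hat m_\gamma$, given the features, is within $C\epsilon_n$ of $m_\gamma(G_0)$.

Now condition on the features, and let $t=B(1+3\log n)$. Each $|Y_i|$ exceeds $t$ with probability at most $2n^{-3}$. Replacing $Y_i$ by $Y_i1\{|Y_i|\le t\}$ therefore leaves all the estimates unchanged with probability at least $1-1/n$, and changes their conditional means by at most $Cn^{-3/2}$. The truncated summands are independent, are bounded by $\kappa t^r$, and have variance at most $C$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all the truncated estimates are within $C(\epsilon_n+t^{2K-1}\epsilon_n^2)$ of their means. Finally, $t^{2K-1}\epsilon_n\le C$, since $\epsilon_n\le(\log n)^{-2K}$. \hfill$\blacksquare$

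\begin{thebibliography}{99}

\bibitem[Allman et~al.(2009)]{AMR09}
E.~S. Allman, C.~Matias, and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.}, 37:3099--3132, 2009.

\bibitem[Beran and Hall(1992)]{BH92}
R.~Beran and P.~Hall. Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.}, 20:1970--1984, 1992.

\bibitem[Bhaskara et~al.(2014)]{BCV14}
A.~Bhaskara, M.~Charikar, and A.~Vijayaraghavan. Uniqueness of tensor decompositions with applications to polynomial identifiability. In \emph{COLT}, 2014.

\bibitem[Chen(1995)]{Chen95}
J.~Chen. Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.}, 23:221--233, 1995.

\bibitem[Chen and Moitra(2019)]{CM19}
S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In \emph{STOC}, 2019. arXiv:1803.06521.

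\bibitem[Do et~al.(2025)]{DDN25}
D.~Do, L.~Do, and X.~Nguyen. Strong identifiability and parameter learning in regression with heterogeneous response. \emph{Electron. J. Statist.}, 19, 2025. arXiv:2212.04091.

\bibitem[Doss et~al.(2023)]{DWYZ23}
N.~Doss, Y.~Wu, P.~Yang, and H.~H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51:62--95, 2023.

\bibitem[Gordon et~al.(2024)]{GJMRS24}
S.~L. Gordon, E.~Jahn, B.~Mazaheri, Y.~Rabani, and L.~J. Schulman. Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. In \emph{COLT}, 2024.

\bibitem[Gordon and Schulman(2022)]{GS22}
S.~L. Gordon and L.~J. Schulman. Hadamard extensions and the identification of mixtures of product distributions. \emph{IEEE Trans. Inform. Theory}, 68:4085--4089, 2022.

\bibitem[Gr\"un and Leisch(2008)]{GL08}
B.~Gr\"un and F.~Leisch. Identifiability of finite mixtures of multinomial logit models with varying and fixed effects. \emph{J. Classification}, 25:225--247, 2008.

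\bibitem[Heinrich and Kahn(2018)]{HK18}
P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46:2844--2870, 2018.

\bibitem[Hennig(2000)]{Hen00}
C.~Hennig. Identifiability of models for clusterwise linear regression. \emph{J. Classification}, 17:273--296, 2000.

\bibitem[Ho et~al.(2022)]{HYJ22}
N.~Ho, C.-Y. Yang, and M.~I. Jordan. Convergence rates for Gaussian mixtures of experts. \emph{J. Mach. Learn. Res.}, 23, 2022.

\bibitem[Javanmard and Montanari(2014)]{JM14}
A.~Javanmard and A.~Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15:2869--2909, 2014.

\bibitem[Khalili and Chen(2007)]{KC07}
A.~Khalili and J.~Chen. Variable selection in finite mixture of regression models. \emph{J. Amer. Statist. Assoc.}, 102:1025--1038, 2007.

\bibitem[Khalili et~al.(2026)]{KLNH26}
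A.~Khalili, P.~Liu, H.~Nguyen, and N.~Ho. Joint estimation and feature selection in overspecified finite mixture of regressions. arXiv:2610.22851, 2026.

\bibitem[Kruskal(1977)]{Kru77}
J.~B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra Appl.}, 18:95--138, 1977.

\bibitem[Lovitz and Petrov(2023)]{LP23}
B.~Lovitz and F.~Petrov. A generalization of Kruskal's theorem on tensor decomposition. \emph{Forum Math. Sigma}, 11:e27, 2023.

\bibitem[Mazumdar and Pal(2022)]{MP22}
A.~Mazumdar and S.~Pal. Support recovery in mixture models with sparse parameters. arXiv:2202.11940, 2022.

\bibitem[St\"adler et~al.(2010)]{SBG10}
N.~St\"adler, P.~B\"uhlmann, and S.~van~de Geer. $\ell_1$-penalization for mixture regression models. \emph{TEST}, 19:209--256, 2010.

\bibitem[van~de Geer(2000)]{vdG00}
S.~van~de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.

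\bibitem[Wainwright(2009)]{Wai09}
M.~J. Wainwright. Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. \emph{IEEE Trans. Inform. Theory}, 55:5728--5741, 2009.

\bibitem[Wu and Yang(2020)]{WY20}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007, 2020.

\end{thebibliography}

\end{document}
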